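\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\algtext*{EndFor}
\algtext*{EndIf}
\algtext*{EndLoop}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\pred}{\mathit{pred}}
\newcommand{\est}{\mathit{est}}

\begin{document}

\title{Distributed Deterministic Exact Minimum Weight Cycle\\
in Optimal Linear Rounds in the CONGEST Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a deterministic CONGEST algorithm that finds an exact minimum weight
cycle (MWC) of an $n$-node directed or undirected graph with non-negative edge
weights in $O(n)$ rounds. Its messages have $O(\log n)$ bits when the weights are
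polynomially bounded integers. Arbitrary non-negative real weights are allowed if
a message may hold a constant number of sums of weights. We also prove that every
deterministic algorithm with $O(\log n)$-bit messages needs $\Omega(n)$ rounds,
even for weights in $\{1,\ldots,n\}$ and networks of diameter at most $4$. The
deterministic round complexity of MWC is therefore $\Theta(n)$. The earlier upper
bounds were $\tilde{O}(n)$ rounds deterministically and $O(n\log^2 n)$ rounds with
randomization, and the earlier lower bound was $\Omega(n/\log n)$.

Our main tool is a \emph{clock} at each edge, computed from the lightest walks
with $1,2,3,\ldots$ edges that lead to it. Clocks convert weighted distances into
round numbers. This lets us pipeline exact shortest path computations from all
sources so that every value sent is already final. No blocker sets, sampling or
weight scaling are needed.

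More precisely, the algorithm takes $O(\beta+D)$ rounds, where $D$ is the
hop-diameter of the network and $\beta\le n$ is the size of the largest in-ball or
out-ball whose radius is half the minimum cycle weight. The same tool computes, in
$O(n)$ rounds, all distances that are at most a constant times the minimum cycle
weight.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

The minimum weight cycle (MWC) problem asks for a lightest simple cycle of a
weighted graph. Its weight $g$, the weighted girth, is a basic graph parameter,
and its computation is closely tied to all pairs shortest paths (APSP); see, for
example,~\cite{OS17,RW11}. In the all nodes shortest cycle (ANSC) problem, each
node has to learn the weight of a lightest cycle through itself. In the
multi-source shortest paths (MSSP) problem, each node has to learn its distance
from every node of a given source set.

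We consider exact MWC in the CONGEST model, where the $n$-node input graph is also
the communication network and each link carries one short message per round. For
unweighted graphs, $O(n)$ rounds suffice~\cite{HW12,M22}. For weighted graphs,
Agarwal~\cite{A23} gave a deterministic $\tilde{O}(n)$ round algorithm, and
$\Omega(n/\log n)$ rounds are known to be necessary~\cite{H21,M22,M24}. Several
logarithmic factors separate these two bounds. In this paper we improve both and
determine the deterministic round complexity of MWC up to a constant factor.

\subsection{Our Results}

Table~\ref{table-results} sets our bounds beside the earlier ones. We write $D$
for the hop-diameter of the communication network. We write $\beta$ for the
largest number of nodes that lie within distance $g/2$ from one node, or within
distance $g/2$ to one node. Both $\beta$ and $D$ are at most $n$.

Our upper bounds hold with $O(\log n)$-bit messages for polynomially bounded
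integer weights. They hold for real weights if a message can carry a constant
number of sums of edge weights; see Section~\ref{sec:model}.

\begin{table}[h]
\centering
\caption{Round complexity of exact MWC with non-negative weights. The new bounds
hold for both directed and undirected graphs.}\label{table-results}
\def\arraystretch{1.35}
\begin{tabular}{|c|c|c|}
\hline
{\bf Type of Bound} & {\bf Previous Bound} & {\bf This Paper}\\
\hline
Deterministic upper bound & $\tilde{O}(n)$~\cite{A23}
  & $\bm{O(\beta+D)}$, hence $\bm{O(n)}$\\
\hline
Randomized upper bound & $\tilde{O}(n)$~\cite{B19,M22} & as above,\\
 & $O(n\log^2 n)$, integer weights $n^{O(1)}$~\cite{H21} & deterministically\\
\hline
Deterministic lower bound & $\Omega(n/\log n)$~\cite{H21,M22,M24}
  & $\bm{\Omega(n)}$\\
($O(\log n)$-bit messages) & & \\
\hline
\end{tabular}
\end{table}

\subsubsection{Directed and Undirected Shortest Cycles}

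Our main result is a deterministic algorithm that computes $g$, and marks the
edges of a cycle of that weight, in $O(\beta+D)$ rounds
(Theorem~\ref{thm:mwc}). One algorithm serves both directed and undirected graphs
with non-negative weights, and it only adds and compares weights. It is not told
$\beta$ or $g$. Its running time is always $O(n)$, and it is sublinear whenever
$\beta$ and $D$ are. For directed graphs, the $O(n)$ bound extends to negative
weights, provided that no cycle is negative (Corollary~\ref{cor:negative}).

\subsubsection{A Matching Lower Bound}

We prove that deterministic algorithms with $O(\log n)$-bit messages need
$\Omega(n)$ rounds, even when $D\le4$ and the weights lie in $\{1,\ldots,n\}$.
More generally, for each $4\le b\le n$ they need $\Omega(b)$ rounds on such graphs
with $\beta\le b$ (Theorem~\ref{thm:lower}). Thus the dependence on $\beta$ is
also optimal. The proof is specific to deterministic algorithms. For randomized
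algorithms we leave a gap between $\Omega(n/\log n)$ and $O(n)$.

\subsubsection{MSSP and ANSC at the Scale of the Girth}

Agarwal~\cite{A23} also obtained $\tilde{O}(n)$ round algorithms for directed ANSC
and for MSSP with at most $\sqrt n$ sources. We do not improve these two results
on all inputs. We show that, for an integer $1\le\rho\le n$, all distances and all
directed ANSC values that are at most $\rho g$ can be computed in $O(\rho n)$
rounds, with no limit on the number of sources (Theorem~\ref{thm:mssp}).

\subsection{Our Framework for Computing Shortest Cycles}\label{sec:framework}

The algorithm carries out three steps with a round budget $h$. It doubles $h$
until it can certify its answer.

\begin{enumerate}
\item For every edge direction $f$ and every $k\le h$, compute the weight
$\mu_k(f)$ of a lightest $k$-edge walk that leads to $f$. The walk may start
anywhere.
\item Use these values to schedule $h$ rounds of a pipelined shortest path
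computation from all nodes at once.
\item Join pairs of the computed walks into cycles, and test whether a lighter
cycle could have been missed.
\end{enumerate}

\subsubsection{Computing Clocks (Step 1)}

In an unweighted graph, a distance also serves as a time stamp, since it grows by
one along every edge and stays below $n$. Weighted distances have neither
property. As a replacement we use the clock
$\tau_f(d)=\max\{k:\mu_k(f)\le d\}$, which is the largest number of edges that a
walk leading to $f$ can have if its weight is at most $d$. Extending a walk by one
edge advances the clock by at least one, however light the edge is.

A clock can show large values, because a walk can go around a light cycle many
times. This cannot happen at weights below $g$, and these are the only weights
that matter for MWC. In an undirected graph a walk could also move back and forth
on one light edge. We exclude this by using non-backtracking walks, which is why
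clocks belong to edge directions and not to nodes.

\subsubsection{Pipelining All Sources (Step 2)}

Each edge direction $f$ keeps a list of sources sorted by distance. It sends the
$j$-th entry, with distance $d$, in round $j+\tau_f(d)$. Along a shortest walk the
position of a source never decreases, and its clock value strictly increases.
Hence the correct distance always arrives before it is due to be sent on, and each
source uses each edge direction at most once.

\subsubsection{Computing the Weight of the Shortest Cycle (Step 3)}

A minimum weight cycle splits into one edge and two paths of weight at most $g/2$.
For such paths, both the position and the clock value are at most $\beta$, so a
budget of $2\beta$ is enough. The clocks also bound from below every distance that
has not yet been sent. This gives a stopping rule that needs no knowledge of
$\beta$.

\subsection{Related Work}

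\subsubsection{Deterministic Shortest Paths and Cycles in the CONGEST Model}

The closest earlier result is that of Agarwal~\cite{A23}. It builds
$\Theta(\log n/\log\log n)$ levels of blocker sets, using a subroutine of the
$\tilde{O}(n^{4/3})$ round APSP algorithm of Agarwal and
Ramachandran~\cite{AR20}. On each level, the Bellman--Ford computations alone are
charged $O(n\log^2 n)$ rounds.

Scheduling a message by its distance plus its position in a sorted list goes back
to the unweighted source detection algorithm of Lenzen and Peleg~\cite{LP13}; see
also Hoang et al.~\cite{H19}. Agarwal and Ramachandran~\cite{A19} adapted this
rule to integer weights, with a round bound that depends on the magnitude of the
distances. Our Step~2 uses the same rule, with the clock value in place of the
distance.

\subsubsection{Randomized Shortest Cycles and Lower Bounds}

Manoharan and Ramachandran~\cite{M22,M24} obtained $\tilde{O}(n)$ rounds for MWC
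from the randomized APSP algorithm of Bernstein and Nanongkai~\cite{B19}. They
also proved $\Omega(n/\log n)$ lower bounds for directed graphs and for weighted
undirected graphs. Hua et al.~\cite{H21} gave a randomized $O(n\log^2 n)$ round
algorithm for the weighted girth with polynomially bounded integer weights,
together with an $\Omega(D+n/\log n)$ lower bound. Recent
work~\cite{C26,CLM26} studies approximate MWC in sublinear rounds.

Our lower bound graph has the four-part shape familiar from~\cite{FHW12,M22}. The
idea of gaining a logarithmic factor by storing the input in the edge weights was
used by Censor-Hillel, Khoury and Paz~\cite{CKP17} in their $\Omega(n)$ bound for
weighted APSP.

\subsubsection{Centralized Shortest Cycles}

The table of lightest $k$-edge walks comes from Karp's minimum mean cycle
algorithm~\cite{K78}. Orlin and Sede\~no-Noda~\cite{OS17} solved directed MWC in
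$O(mn)$ time on graphs with $m$ edges. They reweight the graph so that each edge
weighs at least the minimum cycle mean, and then explore only paths of weight at
most $n$ times that mean. Their observation that such paths behave almost like
unweighted paths was our starting point. Our clocks exploit it without computing a
cycle mean or reweighting, and they also apply to undirected graphs. The splitting
of a cycle in Step~3 is the critical edge idea of Roditty and Vassilevska
Williams~\cite{RW11}, which is also used in~\cite{A23}.

\subsection{Organization of the Paper}

Section~\ref{sec:prelim} fixes the model and the notation.
Section~\ref{sec:clocks} develops clocks and the pipelined algorithm, and
Section~\ref{sec:mwc} applies them to MWC. Section~\ref{sec:lower} proves the
lower bound. Section~\ref{sec:mssp} treats MSSP and ANSC.

\section{Preliminaries}\label{sec:prelim}

\subsection{CONGEST Model}\label{sec:model}

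The input is a directed or undirected graph $G=(V,E)$ on $n\ge2$ nodes, without
loops or parallel edges. A directed graph may contain both $(u,v)$ and $(v,u)$,
and these two edges form a cycle. The communication network is the underlying
undirected graph, which is connected and has hop-diameter $D$. Each node has a
distinct $O(\log n)$-bit identifier and knows its incident edges and their
weights. The nodes start together and work in synchronous rounds. In a round, a
node may send one message to each neighbor, and different neighbors may get
different messages. Local computation is free.

A message consists of $O(1)$ words. A word holds an identifier, an
$O(\log n)$-bit integer, the symbol $\infty$, or a sum of polynomially many edge
weights. For polynomially bounded integer weights, this is the standard model with
$O(\log n)$-bit messages. For real weights, it is the convention
of~\cite{A23,AR20,B19} that a path weight fits in a message, applied also to the
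weights of walks.

\subsection{Notations}

Edge weights $w(e)$ are non-negative unless stated otherwise. A walk $P$ has $|P|$
edges and weight $w(P)$, both counted with multiplicity. Cycles are always simple.
We write $\delta(u,v)$ for the distance from $u$ to $v$, $\delta(v)$ for the
minimum weight of a cycle through $v$, and $g=\min_v\delta(v)$. A minimum over an
empty set is $\infty$. If $G$ has a cycle, let
\[
B_{in}(v)=\{u:\delta(u,v)\le g/2\},\qquad
B_{out}(v)=\{u:\delta(v,u)\le g/2\},
\]
and let $\beta$ be the largest size of any of these sets. If $G$ has no cycle, let
$\beta=n$.

To handle edges of weight zero, we break ties by the number of edges. The
\emph{cost} of a walk is the pair $c(P)=(w(P),|P|)$. Pairs are added and scaled
coordinatewise and are compared lexicographically, and $0$ stands for $(0,0)$.
This order is compatible with addition, and every edge has strictly positive cost
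$c(e)=(w(e),1)$. Let $g^*$ be the minimum cost of a cycle. If $G$ has a cycle,
then $g^*>0$ and the first coordinate of $g^*$ is $g$.

\subsection{Proper Walks}

The \emph{arcs} of a directed graph are its edges. An undirected edge $\{u,v\}$
gives two arcs $(u,v)$ and $(v,u)$ of the same weight. The arc $(u,v)$ has
\emph{tail} $u$ and \emph{head} $v$.

\begin{definition}[Proper Walk]
For arcs $e=(x,u)$ and $f=(u,v)$, write $e\to f$ if $G$ is directed, or if $G$ is
undirected and $x\ne v$. A walk is \emph{proper} if $e\to f$ whenever $f$ directly
follows $e$ on it. A walk \emph{leads to} the arc $f$ if it ends at the tail of
$f$ and appending $f$ to it gives a proper walk. In particular, the empty walk at
the tail of $f$ leads to $f$.
\end{definition}

Every simple path is proper, and so is a single traversal of a cycle. A non-empty
walk leads to $f$ exactly when, for some $e\to f$, it consists of a walk that
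leads to $e$ followed by $e$.

\begin{lemma}\label{lemma:repeat}
If a proper walk visits some node twice, then one of its contiguous subwalks is a
cycle.
\end{lemma}

\begin{proof}
Let the walk be $v_0,v_1,\ldots,v_k$. Choose $i<j$ with $v_i=v_j$ and $j-i$ as
small as possible. Then $v_i,\ldots,v_{j-1}$ are distinct. Since there are no
loops, $j-i\ge2$. If $G$ is undirected, properness also excludes $j-i=2$. Hence
$v_i,\ldots,v_j$ is a cycle.
\end{proof}

\subsection{Broadcasting Primitives}

The only external tool that we need for our main algorithm is the following
standard one.

\begin{lemma}[\cite{P90,P00}]\label{lemma:tree}
In $O(D)$ rounds, the nodes can deterministically build a rooted breadth-first
spanning tree of the network, learn $n$ and the depth $D_0$ of the tree, and agree
on a round in which to continue. Here $D/2\le D_0\le D$. Afterwards, if each node
holds an $O(1)$-word element of a totally ordered set, then all nodes can learn
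the smallest of these elements in $2D_0$ rounds.
\end{lemma}

\section{Computing Clocks and Pipelined Shortest Walks}\label{sec:clocks}

Throughout this section, we fix a source set $S\subseteq V$ and an integer
$h\ge1$. Each node knows $h$ and knows whether it belongs to $S$.

For $s\in S$ and an arc $f$, let $\lambda(s,f)$ be the minimum cost of a walk that
starts at $s$ and leads to $f$. If such a walk exists, the minimum is attained,
because a walk that repeats an arc can be shortened. If $s$ is the tail of $f$,
then $\lambda(s,f)=0$. For any other $s$,
\begin{equation}\label{eq:lambda}
\lambda(s,f)=\min_{e\to f}\{\lambda(s,e)+c(e)\}.
\end{equation}
In both cases,
\begin{equation}\label{eq:triangle}
\lambda(s,f)\le\lambda(s,e)+c(e)\qquad\text{whenever } e\to f.
\end{equation}
Our goal is to compute the small values $\lambda(s,f)$ for all sources together.

\begin{definition}[Clock]
For an arc $f$ and an integer $k\ge0$, let $\mu_k(f)$ be the minimum cost of a walk
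that has exactly $k$ arcs, starts at any node, and leads to $f$. The \emph{clock}
of $f$ maps each finite cost $d\ge0$ to
\[
\tau_f(d)=\max\{k\in\{0,\ldots,h\}:\mu_k(f)\le d\}.
\]
\end{definition}

Splitting off the last arc of a walk gives
\begin{equation}\label{eq:mu}
\mu_0(f)=0,\qquad \mu_k(f)=\min_{e\to f}\{\mu_{k-1}(e)+c(e)\}\quad (k\ge1).
\end{equation}

\begin{lemma}\label{lemma:clock}
The following hold for every arc $f$ and every finite cost $d\ge0$.
\begin{enumerate}
\item[(i)] The sequence $\mu_0(f),\mu_1(f),\ldots$ and the function $\tau_f$ are
non-decreasing. For $0\le k\le h$, we have $\tau_f(d)\ge k$ if and only if
$\mu_k(f)\le d$.
\item[(ii)] If $e\to f$, then $\tau_f(d+c(e))\ge\min\{h,\ \tau_e(d)+1\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Deleting the first arc of a non-empty walk that leads to $f$ leaves a cheaper walk
that leads to $f$. Hence $\mu_k(f)\le\mu_{k+1}(f)$, and the rest of (i) follows
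from the definition of $\tau_f$. For (ii), let $k=\tau_e(d)$. By~\eqref{eq:mu},
$\mu_{k+1}(f)\le\mu_k(e)+c(e)\le d+c(e)$. Now apply (i).
\end{proof}

Algorithm~\ref{algDetect} first computes the clocks and then uses them as a
schedule. The tail of an arc $f$ stores all data of $f$, and to \emph{send over}
$f$ means to send from its tail to its head. The list $L_f$ contains entries
$(d,s)$, at most one for each source $s$. It is sorted by the cost $d$, with ties
broken by the identifier of $s$. We always compare entries in this order.

\begin{algorithm}[t]
\caption{Computing Pipelined Shortest Walks}\label{algDetect}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $G=(V,E)$; source set $S$; round budget $h$.
All arcs act in parallel.
\State Set $\mu_0(f)\gets0$ for every arc $f$.
\For{$k=1,\ldots,h$}\Comment{one round per iteration}
  \State Send $\mu_{k-1}(e)$ over every arc $e$, and compute $\mu_k(f)$ for every
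  arc $f$ by~\eqref{eq:mu}.
\EndFor
\State For every arc $f=(u,v)$, set $L_f\gets\{(0,u)\}$ if $u\in S$, and
$L_f\gets\emptyset$ otherwise.\label{algDetect:init}
\For{$t=1,\ldots,h$}\Comment{one round per iteration}
  \For{every arc $f$}
    \If{for some $j$, the $j$-th entry $(d,s)$ of $L_f$ has $j+\tau_f(d)=t$}
      \State Send $(d,s)$ over $f$. The entry remains in $L_f$.
    \EndIf
  \EndFor
  \For{every entry $(d,s)$ just received over an arc $e$, and every $f$ with
  $e\to f$}
    \If{$L_f$ has no entry for $s$, or has one of cost greater than $d+c(e)$}
      \State Make $(d+c(e),s)$ the entry of $L_f$ for $s$, and set
      $\pred(s,f)\gets e$.\label{algDetect:store}
    \EndIf
  \EndFor
\EndFor
\For{every arc $f$}
  \State Let $q$ be the number of entries sent over $f$, and $\ell$ the cost of
  the last one ($\ell=0$ if $q=0$).
  \State $\Delta(f)\gets\max\{\ell,\ \mu_{h-q}(f)\}$\label{algDetect:horizon}
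\EndFor
\end{algorithmic}
\end{algorithm}

The quantity $j+\tau_f(d)$ strictly increases along $L_f$, so at most one entry is
sent over $f$ in a round. In particular, $q\le h$ in
Step~\ref{algDetect:horizon}, and the algorithm takes $2h$ rounds. We call
$\Delta(f)$ the \emph{horizon} of $f$. From now on, ``round $t$'' means iteration
$t$ of the loop over $t$.

For the analysis, the \emph{true list} of $f$ consists of the entries
$(\lambda(s,f),s)$ with $s\in S$ and $\lambda(s,f)<\infty$, in sorted order. Let
$r(s,f)\ge1$ be the position of the entry for $s$ in this list. The \emph{due
round} of that entry is
\[
T(s,f)=r(s,f)+\tau_f(\lambda(s,f)).
\]
Due rounds strictly increase along the true list. The next lemma shows that they
also increase along cheapest walks.

\begin{lemma}\label{lemma:earlier}
Suppose that $\lambda(s,f)<\infty$, that $T(s,f)\le h$, and that $s$ is not the
tail of $f$. Then some arc $e\to f$ satisfies $\lambda(s,f)=\lambda(s,e)+c(e)$ and
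$T(s,e)<T(s,f)$.
\end{lemma}

\begin{proof}
Let $e$ attain the minimum in~\eqref{eq:lambda}. If $s'$ comes before $s$ in the
true list of $e$, then~\eqref{eq:triangle} gives
\[
(\lambda(s',f),s')\le(\lambda(s',e)+c(e),s')<(\lambda(s,e)+c(e),s)
=(\lambda(s,f),s).
\]
So $s'$ also comes before $s$ in the true list of $f$. Therefore
$r(s,e)\le r(s,f)$.

Since $r(s,f)\ge1$ and $T(s,f)\le h$, we have $\tau_f(\lambda(s,f))<h$.
Lemma~\ref{lemma:clock}(ii) with $d=\lambda(s,e)$ then gives
$\tau_e(\lambda(s,e))+1\le\tau_f(\lambda(s,f))$. Adding this to
$r(s,e)\le r(s,f)$ proves the lemma.
\end{proof}

The nodes do not know the true lists in advance, and $L_f$ may contain
overestimates. We now show that no overestimate is ever sent.

\begin{lemma}\label{lemma:schedule}
For $1\le t\le h$, an entry $(d,s)$ is sent over $f$ in round $t$ if and only if it
belongs to the true list of $f$ and $T(s,f)=t$.
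\end{lemma}

\begin{proof}
We use induction on $t$. Assume that the claim holds for all arcs in all rounds
before $t$, and consider $L_f$ at the start of round $t$. Let $z_1<z_2<\cdots$ be
the true list of $f$, with due rounds $T_1<T_2<\cdots$. Let $y_1<y_2<\cdots$ be
the entries of $L_f$.

Each entry $(d,s)$ of $L_f$ either comes from Step~\ref{algDetect:init} or, by
the induction hypothesis, has $d=\lambda(s,e)+c(e)$ for some $e\to f$.
By~\eqref{eq:triangle}, it is at least the true entry for $s$. The entries
$y_1,\ldots,y_j$ belong to $j$ distinct sources, so at least $j$ true entries are
at most $y_j$. This means that
\begin{equation}\label{eq:dominate}
y_j\ge z_j\qquad\text{for every position $j$ of $L_f$.}
\end{equation}

Let $p$ be the number of true entries whose due round is at most $t$. We claim
that $L_f$ contains $z_1,\ldots,z_p$. Let $(\lambda(s,f),s)$ be one of them. If $s$
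is the tail of $f$, the entry was stored in Step~\ref{algDetect:init}. Otherwise,
take the arc $e$ from Lemma~\ref{lemma:earlier}. By the induction hypothesis,
$(\lambda(s,e),s)$ was sent over $e$ in round $T(s,e)<t$. After that round, $L_f$
contained $(\lambda(s,f),s)$. In both cases the entry is never replaced, since no
smaller cost is offered for $s$. This proves the claim. Together
with~\eqref{eq:dominate}, it gives $y_j=z_j$ for all $j\le p$.

Let $d_j$ be the cost of $y_j$. For $j\le p$, we have $j+\tau_f(d_j)=T_j$. For
$j>p$, inequality~\eqref{eq:dominate} and the monotonicity of $\tau_f$ give
$j+\tau_f(d_j)\ge T_j>t$. Hence, in round $t$, the algorithm sends over $f$ the
true entry with due round $t$ if there is one, and it sends nothing otherwise.
\end{proof}

\begin{lemma}\label{lemma:trace}
If an entry for $s$ is sent over $f$ in round $t$, then the pointers
$\pred(s,\cdot)$, followed from $f$, trace in reverse a walk from $s$ that leads to
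$f$. This walk has cost $\lambda(s,f)$ and fewer than $t$ arcs.
\end{lemma}

\begin{proof}
We use induction on $t$. If $s$ is the tail of $f$, the pointer is never set and
the walk is empty. Otherwise the entry was stored in Step~\ref{algDetect:store}
after an entry for $s$ had been sent over $e=\pred(s,f)$ in an earlier round. By
Lemma~\ref{lemma:schedule}, both are true entries. So
$\lambda(s,f)=\lambda(s,e)+c(e)$, and the pointer does not change again. Append
$e$ to the walk for $(s,e)$.
\end{proof}

The last lemma of this section describes which entries are sent within the budget.

\begin{lemma}\label{lemma:horizon}
At the end of Algorithm~\ref{algDetect}, the following hold for every arc $f$.
\begin{enumerate}
\item[(i)] If $s\in S$ and $\lambda(s,f)<\Delta(f)$, then $(\lambda(s,f),s)$ has
been sent over $f$.
\item[(ii)] Let $x$ be a finite cost, and let $\sigma,H\ge0$ be integers with
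$\sigma+H\le h$. If at most $\sigma$ sources $s$ have $\lambda(s,f)\le x$, and if
$\mu_H(f)>x$, then $\Delta(f)>x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q$ and $\ell$ be as in Step~\ref{algDetect:horizon}. By
Lemma~\ref{lemma:schedule}, the entries sent over $f$ are the first $q$ entries of
its true list.

(i) If the true list has only $q$ entries, there is nothing to prove. Otherwise
let $d$ be the cost of entry $q+1$, so $d\ge\ell$. This entry was not sent, and
hence $q+1+\tau_f(d)>h$. Thus $\tau_f(d)\ge h-q$, and Lemma~\ref{lemma:clock}(i)
gives $d\ge\mu_{h-q}(f)$. So every true entry that was not sent has cost at least
$\Delta(f)$.

(ii) The $q$ entries that were sent all have cost at most $\ell$. If $q>\sigma$,
it follows that $\ell>x$. If $q\le\sigma$, then $h-q\ge H$, and so
$\mu_{h-q}(f)\ge\mu_H(f)>x$.
\end{proof}

\section{Directed and Undirected Shortest Cycles}\label{sec:mwc}

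In this section $S=V$. Let $G^R$ be the graph $G$ with all edges reversed, so
$G^R=G$ if $G$ is undirected. For an arc $f=(u,v)$ of $G$, let $\bar f=(v,u)$ be
the corresponding arc of $G^R$. We write $\lambda^R$ for the function $\lambda$ of
$G^R$, and we define
\[
\gamma(s,f)=\lambda(s,f)+c(f)+\lambda^R(s,\bar f).
\]

Suppose that this value is finite. Let $P$ be a walk that attains $\lambda(s,f)$,
and let $Q$ be the reversal of a walk that attains $\lambda^R(s,\bar f)$. Then both
$Pf$ and $fQ$ are proper walks in $G$. Properness concerns only consecutive arcs,
so $PfQ$ is a non-empty proper walk from $s$ to $s$ of cost $\gamma(s,f)$.

Part (ii) of the next lemma is our version of the critical edge property
of~\cite{RW11}.

\begin{lemma}\label{lemma:critical}
Let $G$ be a directed or undirected graph.
\begin{enumerate}
\item[(i)] For every node $s$ and arc $f$, we have $\gamma(s,f)\ge g^*$. If
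$\gamma(s,f)=g^*<\infty$, then every walk $PfQ$ as above is a minimum weight cycle.
\item[(ii)] If $G$ has a cycle, then some node $s$ and arc $f$ satisfy
$\gamma(s,f)=g^*$, $\lambda(s,f)\le g^*/2$ and $\lambda^R(s,\bar f)\le g^*/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Assume that $\gamma(s,f)$ is finite. By Lemma~\ref{lemma:repeat}, some
contiguous subwalk of $PfQ$ is a cycle, and its cost is at least $g^*$. All arcs
have positive cost. Hence $\gamma(s,f)\ge g^*$, and if equality holds, then this
cycle is the whole walk.

(ii) Take a cycle of cost $g^*$ and traverse it from one of its nodes $s$. Let $f$
be the first arc after which the accumulated cost exceeds $g^*/2$. Such an arc
exists because $g^*>0$. The part of the cycle before $f$ leads to $f$ and costs at
most $g^*/2$. The part after $f$ costs less than $g^*/2$, and its reversal starts
at $s$ and leads to $\bar f$ in $G^R$. This gives the two inequalities, and also
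$\gamma(s,f)\le g^*$. Equality follows from (i).
\end{proof}

Algorithm~\ref{algMWC} runs Algorithm~\ref{algDetect} on $G$ and on $G^R$. (For an
undirected graph, the two runs are identical and one is enough.) The tail of an
arc $f$ sends the entries of $f$ in the first run and receives those of $\bar f$ in
the second. By Lemma~\ref{lemma:schedule}, these entries hold the exact values of
$\lambda$ and $\lambda^R$, so Step~\ref{algMWC:local} needs no communication. The
nodes then compare the best candidate with the smallest horizon, and they either
stop or double the budget. In Step~\ref{algMWC:test}, the comparison
$\infty\le\infty$ counts as true.

\begin{algorithm}[t]
\caption{Computing a Minimum Weight Cycle}\label{algMWC}
\begin{algorithmic}[1]
\Statex \textbf{Input:} Directed or undirected graph $G=(V,E)$ with non-negative
weights
\State Build the tree of Lemma~\ref{lemma:tree}, and set $h\gets D_0$.
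\Loop
  \State Run Algorithm~\ref{algDetect} with $S=V$ and budget $h$, first on $G$ and
  then on $G^R$.
  \State \textbf{Local step at the tail of each arc $\bm f$:} compute
  $\gamma(s,f)$ for every $s$ that had an\label{algMWC:local}
  \Statex \hspace{3em}entry sent over $f$ in the first run and an entry sent over
  $\bar f$ in the second.
  \State Let all nodes learn the smallest computed value $\gamma$ ($\infty$ if
  none), with a pair $(s,f)$
  \Statex \hspace{3em}that attains it, and the smallest horizon $\Delta$ over all
  arcs in both runs.
  \State \textbf{if} $\gamma\le\Delta+\Delta$ \textbf{then} leave the loop
  \textbf{else} $h\gets2h$\label{algMWC:test}
\EndLoop
\If{$\gamma=\infty$}
  \State Report that $G$ has no cycle.
\Else
  \State Output the first coordinate of $\gamma$.
  \State Mark $f$ and the edges found by following $\pred(s,\cdot)$ from $f$ in
  the first run\label{algMWC:mark}
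  \Statex \hspace{3em}and from $\bar f$ in the second run.
\EndIf
\end{algorithmic}
\end{algorithm}

We first show that the stopping rule is safe.

\begin{lemma}\label{lemma:algMWC:correctness}
If Algorithm~\ref{algMWC} leaves the loop, then $\gamma=g^*$. It then either
reports correctly that $G$ has no cycle, or outputs $g$ and marks exactly the
edges of a minimum weight cycle.
\end{lemma}

\begin{proof}
By Lemma~\ref{lemma:critical}(i), $\gamma\ge g^*$. Suppose that $g^*<\gamma$. Then
$G$ has a cycle, and $\gamma\le2\Delta$ implies $g^*/2<\Delta$. For the pair
$(s,f)$ from Lemma~\ref{lemma:critical}(ii), both $\lambda(s,f)$ and
$\lambda^R(s,\bar f)$ are therefore less than $\Delta$. By
Lemma~\ref{lemma:horizon}(i), both entries were sent. So
Step~\ref{algMWC:local} computed $\gamma(s,f)=g^*$, which contradicts
$g^*<\gamma$. Hence $\gamma=g^*$.

If this value is finite, Lemma~\ref{lemma:trace} shows that
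Step~\ref{algMWC:mark} marks a walk $PfQ$ of cost $g^*$. By
Lemma~\ref{lemma:critical}(i), this walk is a minimum weight cycle.
\end{proof}

It remains to bound the budget at which the algorithm stops.

\begin{lemma}\label{lemma:algMWC:bound}
The test in Step~\ref{algMWC:test} succeeds whenever $h\ge2\beta$, and
Algorithm~\ref{algMWC} runs in $O(\beta+D)$ rounds.
\end{lemma}

\begin{proof}
Let $h\ge2\beta$. We distinguish two cases.

\medskip
\textit{(i) $G$ has a cycle.} Fix an arc $f$ of $G$ with tail $u$. A walk of cost
at most $g^*/2$ has weight at most $g/2$. If such a walk ends at $u$, all of its
nodes lie in $B_{in}(u)$. In particular, at most $\beta$ sources $s$ have
$\lambda(s,f)\le g^*/2$.

Suppose that a walk with $\beta$ arcs leads to $f$ and costs at most $g^*/2$. It
makes $\beta+1$ visits to nodes of $B_{in}(u)$, so it repeats a node. By
Lemma~\ref{lemma:repeat}, it then costs at least $g^*>g^*/2$, a contradiction.
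Hence $\mu_\beta(f)>g^*/2$.

Lemma~\ref{lemma:horizon}(ii), with $x=g^*/2$ and $\sigma=H=\beta$, now gives
$\Delta(f)>g^*/2$. The same argument applies to $G^R$, with $B_{out}$ in place of
$B_{in}$. Thus $\Delta>g^*/2$. By Lemmas~\ref{lemma:critical}(ii)
and~\ref{lemma:horizon}(i), the value $g^*$ is computed in
Step~\ref{algMWC:local}. So $\gamma\le g^*<2\Delta$.

\medskip
\textit{(ii) $G$ has no cycle.} Here $\beta=n$. By Lemma~\ref{lemma:repeat},
neither $G$ nor $G^R$ has a proper walk with $n$ or more arcs. In
Step~\ref{algDetect:horizon} of Algorithm~\ref{algDetect}, we have $q\le n$ and so
$h-q\ge n$. Hence every horizon is $\infty$, and the test succeeds.

\medskip
Building the tree takes $O(D)$ rounds. An iteration of the loop takes
$4h+O(D_0)=O(h)$ rounds. The budgets double from $D_0$, and the last one is at
most $\max\{D_0,4\beta\}$, so their sum is $O(\beta+D)$. By
Lemma~\ref{lemma:trace}, each of the two pointer chains in
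Step~\ref{algMWC:mark} has fewer than $h$ arcs. Passing a token along them takes
$O(h)$ further rounds.
\end{proof}

Combining Lemmas~\ref{lemma:algMWC:correctness} and~\ref{lemma:algMWC:bound}
gives our main theorem.

\begin{theorem}\label{thm:mwc}
In the CONGEST model of Section~\ref{sec:model}, exact MWC on an $n$-node directed
or undirected graph with non-negative edge weights can be solved
deterministically in $O(\beta+D)$ rounds, and hence in $O(n)$ rounds. Every node
learns $g$. If $g<\infty$, every node also learns which of its edges lie on one
common minimum weight cycle.
\end{theorem}

\begin{corollary}\label{cor:negative}
In the same model, exact MWC can be solved deterministically in $O(n)$ rounds on
directed graphs that may have negative edge weights but have no negative cycle.
\end{corollary}

\begin{proof}
We use Johnson's reweighting~\cite{J77}. Let $p(v)$ be the minimum weight of a
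possibly empty walk that ends at $v$. Since no cycle is negative, $n-1$ rounds of
Bellman--Ford from the initial values $0$ compute $p$. In one more round,
neighbors exchange these values. The weights $w'(u,v)=w(u,v)+p(u)-p(v)$ are
non-negative and give each cycle its original weight. The $w'$-weight of a walk is
a difference of two sums of original weights, so it fits in two words. Apply
Theorem~\ref{thm:mwc} to $w'$.
\end{proof}

\section{A Linear Lower Bound for Shortest Cycles}\label{sec:lower}

In this section a message is a string of at most $B$ bits, and logarithms are to
base~$2$. The lower bound already holds for computing the value $g$.

Fix integers $k\ge1$, $q\ge2$ and $n\ge4k$. For two matrices
$X,Y\in\{0,\ldots,q-1\}^{k\times k}$, the directed graph $G(X,Y)$ has the nodes
$a_i,a'_i,b_i,b'_i$ for $1\le i\le k$, and $n-4k$ extra nodes. Its edges are as
follows, for all $1\le i,j\le k$:
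\begin{itemize}
\item \emph{heavy} edges $(a_i,a'_j)$ of weight $q+X_{ij}$, and $(b'_j,b_i)$ of
weight $2q-1-Y_{ij}$;
\item \emph{light} edges $(a'_j,b'_j)$ and $(b_i,a_i)$ of weight $1$;
\item an edge of weight $2q$ from $a_1$ to each extra node.
\end{itemize}
The undirected version is obtained by ignoring the directions. All statements
below apply to both versions. The identifiers and the topology do not depend on
$X$ and $Y$, and all weights lie in $\{1,\ldots,2q\}$. In the communication
network, any two of the $4k$ main nodes are within three hops of each other, so
$D\le4$.

\begin{lemma}\label{lemma:gadget}
The graph $G(X,X)$ has $g=3q+1$ and $\beta\le4k$. If $X_{ij}<Y_{ij}$ for some
$i,j$, then $G(X,Y)$ has $g\le3q$.
\end{lemma}

\begin{proof}
The cycle $C_{ij}=(a_i,a'_j,b'_j,b_i)$ has weight $3q+1+X_{ij}-Y_{ij}$. This proves
the second statement.

For the first statement, we show that every cycle other than the $C_{ij}$ has
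weight at least $4q>3q+1$. It is enough to treat the undirected version, since the
directed version has no pair of opposite edges. Extra nodes lie on no cycle. The
heavy edges are exactly the edges between primed and unprimed main nodes, so a
cycle has an even number of them. This number is not zero, because the light edges
form a matching. If it is two, then deleting the two heavy edges leaves one path
inside some pair $\{a_i,b_i\}$ and one path inside some pair $\{a'_j,b'_j\}$. Only
two heavy edges join these pairs, so the cycle is $C_{ij}$. Every other cycle thus
has at least four heavy edges, each of weight at least $q$.

Finally, $2q>(3q+1)/2$. So in $G(X,X)$, no path of weight at most $g/2$ uses an
edge to an extra node, and $\beta\le4k$.
\end{proof}

The graphs $G(X,X)$ serve as a fooling set.

\begin{lemma}\label{lemma:fooling}
Suppose that a deterministic algorithm computes $g$ on every graph $G(X,Y)$, and
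that it stops within $R$ rounds on every graph $G(X,X)$. Then
\[
R\ge\frac{k\log q}{4(B+1)}.
\]
\end{lemma}

\begin{proof}
Let $V_b$ consist of the nodes $b_i$ and $b'_i$, and let $V_a$ consist of all other
nodes. The inputs of the nodes in $V_a$ depend only on $X$, and those of the nodes
in $V_b$ depend only on $Y$. The two sets are joined only by the $2k$ light edges.

The \emph{transcript} of $X$ records the messages on the light edges during the
first $R$ rounds on $G(X,X)$. For each edge, direction and round, there are at
most $2^{B+1}$ possibilities, including silence. Hence there are at most
$2^{4kR(B+1)}$ transcripts.

Suppose that two distinct matrices $X$ and $Y$ have the same transcript. After
exchanging their names if necessary, $X_{ij}<Y_{ij}$ for some $i,j$. Run the
algorithm on $G(X,Y)$. By induction on the rounds, the light edges carry the common
transcript, the nodes in $V_a$ behave as on $G(X,X)$, and the nodes in $V_b$
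behave as on $G(Y,Y)$. So all nodes stop within $R$ rounds, and every value that
is output equals $3q+1$. By Lemma~\ref{lemma:gadget}, this is wrong for $G(X,Y)$.

The $q^{k^2}$ matrices therefore have distinct transcripts, which gives
$4kR(B+1)\ge k^2\log q$.
\end{proof}

Taking $k=\lfloor b/4\rfloor$, $q=\lfloor n/2\rfloor$ and $B=O(\log n)$ in
Lemmas~\ref{lemma:gadget} and~\ref{lemma:fooling} yields the following theorem.

\begin{theorem}\label{thm:lower}
Let $4\le b\le n$. Every deterministic algorithm for exact MWC with
$O(\log n)$-bit messages takes $\Omega(b)$ rounds on some $n$-node graph with
$D\le4$, $\beta\le b$ and weights in $\{1,\ldots,n\}$. In particular, it takes
$\Omega(n)$ rounds in the worst case. This holds for directed graphs and for
undirected graphs.
\end{theorem}

\begin{corollary}\label{cor:tight}
Let $W\ge n$ be known to the nodes, and let messages have $\Theta(\log n)$ bits.
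The deterministic round complexity of exact MWC on directed or undirected graphs
with weights in $\{1,\ldots,W\}$ is $\Theta(n\log W/\log n)$. For
$n\le W\le n^{O(1)}$, it is $\Theta(n)$.
\end{corollary}

\begin{proof}
Each message of Algorithm~\ref{algMWC} has $O(\log W)$ bits, so it can be sent in
$O(\log W/\log n)$ rounds. For the lower bound, apply Lemma~\ref{lemma:fooling}
with $k=\lfloor n/4\rfloor$ and $q=\lfloor W/2\rfloor$.
\end{proof}

\section{Deterministic MSSP and ANSC at the Scale of the Girth}\label{sec:mssp}

Clocks remain useful above the weight $g$, since a proper walk gains weight at
least $g$ with every $n$ arcs. Let $G$ have non-negative weights and at least one
cycle, and let $1\le\rho\le n$ be an integer known to all nodes.
Algorithm~\ref{algMSSP} treats every node as a source, so it covers MSSP for any
source set.

\begin{algorithm}[h]
\caption{Computing Distances and Shortest Cycles up to $\rho g$}\label{algMSSP}
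\begin{algorithmic}[1]
\Statex \textbf{Input:} Directed or undirected graph $G=(V,E)$; integer $\rho$
\State Compute $g$ by Algorithm~\ref{algMWC}.
\State Run Algorithm~\ref{algDetect} on $G$ with $S=V$ and $h=(\rho+2)n$.
\State \textbf{Local step at each node $\bm v$:} for each $s\in V$, let
$\est(s,v)$ be the smallest first coordinate of $\lambda(s,f)+c(f)$, taken over
the arcs $f$ into $v$ over which an entry for $s$ was sent.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lemma:algMSSP}
For $s\ne v$, we have $\est(s,v)\ge\delta(s,v)$, with equality if
$\delta(s,v)\le\rho g$. If $G$ is directed, then also $\est(v,v)\ge\delta(v)$, with
equality if $\delta(v)\le\rho g$.
\end{lemma}

\begin{proof}
A finite value $\est(s,v)$ is the weight of a non-empty walk from $s$ to $v$. In a
directed graph, a non-empty closed walk through $v$ contains the edges of a cycle
through $v$. This proves both inequalities.

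Let $x=(\rho g,n)$ and $H=(\rho+1)n$. A proper walk with $H$ arcs splits into
$\rho+1$ pieces of $n$ arcs each. Every piece repeats a node, so it has weight at
least $g$ by Lemma~\ref{lemma:repeat}. The cost of the walk is therefore at least
$((\rho+1)g,H)$, which exceeds $x$ even if $g=0$. By
Lemma~\ref{lemma:horizon} with $\sigma=n$, every true entry of cost at most $x$ is
sent.

Now let $P$ be a shortest simple path from $s$ to $v\ne s$, or a shortest directed
cycle through $s=v$, and suppose that $w(P)\le\rho g$. Then $P$ is proper and
$c(P)\le x$. Its last arc $f$ satisfies $\lambda(s,f)+c(f)\le c(P)\le x$. So the
entry for $s$ is sent over $f$, and $\est(s,v)\le w(P)$.
\end{proof}

By Lemma~\ref{lemma:algMSSP}, an estimate is at most $\rho g$ exactly when the
value that it estimates is at most $\rho g$, and in that case the estimate is
exact. The algorithm uses $O(n)+2(\rho+2)n$ rounds. We obtain the following
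theorem.

\begin{theorem}\label{thm:mssp}
Let $G$ be an $n$-node directed or undirected graph with non-negative edge weights
and at least one cycle, and let $1\le\rho\le n$ be an integer. In $O(\rho n)$
deterministic rounds of the model of Section~\ref{sec:model}, every node $v$ can
identify all nodes $s$ with $\delta(s,v)\le\rho g$ and compute these distances
exactly. If $G$ is directed, then within the same bound every node $v$ either
computes $\delta(v)$ or learns that $\delta(v)>\rho g$.
\end{theorem}

\begin{thebibliography}{99}

\bibitem{A23}
U.~Agarwal.
\newblock Distributed deterministic exact minimum weight cycle and multi source
shortest paths in near linear rounds in CONGEST model.
\newblock arXiv:2310.00782, 2023.

\bibitem{A19}
U.~Agarwal and V.~Ramachandran.
\newblock Distributed weighted all pairs shortest paths through pipelining.
\newblock In {\em Proc. IPDPS}, pages 23--32, 2019.

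\bibitem{AR20}
U.~Agarwal and V.~Ramachandran.
\newblock Faster deterministic all pairs shortest paths in Congest model.
\newblock In {\em Proc. SPAA}, pages 11--21, 2020.

\bibitem{B19}
A.~Bernstein and D.~Nanongkai.
\newblock Distributed exact weighted all-pairs shortest paths in near-linear time.
\newblock In {\em Proc. STOC}, 2019. arXiv:1811.03337.

\bibitem{CKP17}
K.~Censor-Hillel, S.~Khoury, and A.~Paz.
\newblock Quadratic and near-quadratic lower bounds for the CONGEST model.
\newblock In {\em Proc. DISC}, 2017.

\bibitem{C26}
Y.-J. Chang, Y.~Chen, D.~Dey, Y.~Jiang, G.~Mishra, H.~T. Nguyen, and M.~Yang.
\newblock The complexity of distributed minimum weight cycle approximation.
\newblock arXiv:2603.25368, 2026.

\bibitem{CLM26}
S.~Chechik, G.~Lifshitz, and D.~Mukhtar.
\newblock Girth approximations in the CONGEST model.
\newblock arXiv:2603.27601, 2026.

\bibitem{FHW12}
S.~Frischknecht, S.~Holzer, and R.~Wattenhofer.
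\newblock Networks cannot compute their diameter in sublinear time.
\newblock In {\em Proc. SODA}, 2012.

\bibitem{H19}
L.~Hoang, M.~Pontecorvi, R.~Dathathri, G.~Gill, B.~You, K.~Pingali, and
V.~Ramachandran.
\newblock A round-efficient distributed betweenness centrality algorithm.
\newblock In {\em Proc. PPoPP}, 2019.

\bibitem{HW12}
S.~Holzer and R.~Wattenhofer.
\newblock Optimal distributed all pairs shortest paths and applications.
\newblock In {\em Proc. PODC}, 2012.

\bibitem{H21}
Q.-S. Hua, L.~Qian, D.~Yu, X.~Shi, and H.~Jin.
\newblock A nearly optimal distributed algorithm for computing the weighted girth.
\newblock {\em Science China Information Sciences}, 64, 2021.
doi:10.1007/s11432-020-2931-x.

\bibitem{J77}
D.~B. Johnson.
\newblock Efficient algorithms for shortest paths in sparse networks.
\newblock {\em Journal of the ACM}, 24(1):1--13, 1977.

\bibitem{K78}
R.~M. Karp.
\newblock A characterization of the minimum cycle mean in a digraph.
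\newblock {\em Discrete Mathematics}, 23(3):309--311, 1978.

\bibitem{LP13}
C.~Lenzen and D.~Peleg.
\newblock Efficient distributed source detection with limited bandwidth.
\newblock In {\em Proc. PODC}, 2013.

\bibitem{M22}
V.~Manoharan and V.~Ramachandran.
\newblock Near optimal bounds for replacement paths and related problems in the
CONGEST model.
\newblock arXiv:2205.14797, 2022.

\bibitem{M24}
V.~Manoharan and V.~Ramachandran.
\newblock Computing minimum weight cycle in the CONGEST model.
\newblock In {\em Proc. PODC}, 2024.

\bibitem{OS17}
J.~B. Orlin and A.~Sede{\~n}o-Noda.
\newblock An $O(nm)$ time algorithm for finding the min length directed cycle in a
graph.
\newblock In {\em Proc. SODA}, pages 1866--1879, 2017.

\bibitem{P90}
D.~Peleg.
\newblock Time-optimal leader election in general networks.
\newblock {\em Journal of Parallel and Distributed Computing}, 8(1):96--99, 1990.

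\bibitem{P00}
D.~Peleg.
\newblock {\em Distributed Computing: A Locality-Sensitive Approach}.
\newblock SIAM, 2000.

\bibitem{RW11}
L.~Roditty and V.~Vassilevska~Williams.
\newblock Minimum weight cycles and triangles: Equivalences and algorithms.
\newblock In {\em Proc. FOCS}, pages 180--189, 2011.

\end{thebibliography}

\end{document}
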